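# Least Squares Attains the Optimal Polynomial-Time Rate at Every Non-Donsker Entropy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares, or empirical risk minimization (ERM), returns the member of a function class that best fits $n$ noisy labels. If the class has metric entropy $\varepsilon^{-p}$ with $p>2$, then ERM guarantees a risk of order $n^{-1/p}$, whereas an exponential-time search guarantees $n^{-2/(p+2)}$. For convex classes, this loss is known to come from bias. We ask whether the bias can be removed efficiently whenever ERM itself is efficient. For every $p>2$, we construct bounded convex classes with entropy at most $\varepsilon^{-p}$ on which ERM is a semidefinite program, yet no polynomial-time estimator improves on $n^{-1/p}$ by any power of $n$. The lower bound assumes the planted clique conjecture for $p\le4$ and the tensor PCA conjecture for $p>4$. It holds in fixed and random design, and it covers estimators tailored to the class. For $p\le3$, the class is explicit and comes from the standard relaxation of sparse PCA.

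## 1 Introduction

Given a class $\mathcal F$ and noisy labels $Y_i=f^*(x_i)+Z_i$ with $f^*\in\mathcal F$, the *least squares* estimator, which we abbreviate as **ERM**, is

$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\big(Y_i-f(x_i)\big)^2.$$

Its accuracy is governed by the metric entropy of $\mathcal F$. Suppose the entropy at scale $\varepsilon$ is at most $\varepsilon^{-p}$. For $p<2$, ERM attains the minimax rate $n^{-2/(p+2)}$. For $p>2$, the *non-Donsker* regime, its guarantee deteriorates to $n^{-1/p}$ (Birgé and Massart, 1993). The minimax rate is still attainable, but the general estimators that attain it search an exponentially large net (Yang and Barron, 1999).

Kur, Putterman and Rakhlin (2023) showed that, over a convex class, the variance of ERM is at most of the minimax order. Any suboptimality is therefore due to **bias**. Many inexpensive procedures are designed to reduce bias, and for multivariate convex regression an efficient near-minimax estimator does exist (Kur and Putterman, 2022). This raises a general question:

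> *If ERM over a convex class runs in polynomial time, does some polynomial-time estimator attain the rate $n^{-2/(p+2)}$, or at least some rate better than $n^{-1/p}$?*

We answer both parts negatively, for every $p>2$, under standard hardness assumptions.

**Contributions:**

**(a)** We determine the best exponent that efficient estimators can guarantee under an entropy condition.

- Theorem 1 gives, for each $p>2$, classes with efficient ERM whose polynomial-time exponent is **exactly $1/p$**. To our knowledge, earlier work only separates the efficient risk from the minimax risk.
- The estimator is not restricted to oracle access. It knows the class and may be designed for it.
- Corollary 1 extends the result to random design.

**(b)** The proof has three ingredients.

- A sum of up to $n^{1/2-\Omega(1)}$ undetectable signals cannot be estimated efficiently (Lemma 2).
- The semidefinite relaxation of sparse PCA has entropy growing at most like $\varepsilon^{-3}$ (Lemma 3). At $p=3$, this gives an explicit class with efficient rate $n^{-1/3}$ and minimax risk $O(n^{-2/5})$.
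- Sums of rotated convex bodies keep both tractability and small entropy, which lets us reach every larger $p$ (Section 5).

## 2 Related Work

ERM is known to be suboptimal for some convex classes (Chatterjee, 2014), including multivariate convex functions (Kur et al., 2020). Efficient near-minimax alternatives exist for convex regression (Kur and Putterman, 2022), certain type-2 bodies (Neykov, 2025) and symmetric norm balls (Neykov, 2026). Each uses structure beyond entropy and tractable ERM, and our result shows that some such structure is necessary.

The closest work is Appendix G of Neykov (2025). It encloses a planted submatrix model in a convex body with an efficiently computable gauge and bounds the entropy of that body. Under a low-degree conjecture, it concludes that no efficient estimator is within a polylogarithmic factor of minimax. We also enclose a planted problem in a tractable body of small entropy. Our conclusion is stronger: the efficient rate equals the worst-case rate of ERM at every entropy exponent. We also obtain it by reduction from detection problems.

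Chandrasekaran and Jordan (2013) study the statistical price of replacing an intractable constraint by a tractable relaxation. In our setting, the relaxation is itself the parameter space. Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan et al. (2018). From the last two we take the conversion of edges to Gaussians and the cloning of Gaussian observations. Hiding an instance at a random position among simulated ones is a familiar device from cryptography. Our two basic bodies come from d'Aspremont et al. (2007) and from the tensor-train nuclear norm (Bengua et al., 2017). Sums of randomly rotated bodies are classical in convex geometry (Bourgain et al., 1988).

## 3 Regression under an Entropy Condition

**Setting:** We identify a function on $n$ design points with a vector in $\mathbb R^n$. We observe

$$Y=\theta+Z,\qquad \theta\in\mathcal F,\qquad Z\sim N(0,I_n).$$

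Let $\|\cdot\|$ be the Euclidean (Frobenius) norm and $B$ its unit ball. The risk of an estimator is

$$R(\hat\theta,\mathcal F)=\sup_{\theta\in\mathcal F}\frac1n\,\mathbb E\|\hat\theta-\theta\|^2.$$

Let $N(\mathcal F,\delta)$ be the least number of Euclidean balls of radius $\delta$, with arbitrary centers, that cover $\mathcal F$. Entropy at most $\varepsilon^{-p}$ in the empirical $L_2$ norm means

$$\log N(\mathcal F,\delta)\le(\sqrt n/\delta)^p\quad\text{for all }\delta>0.\tag{1}$$

We write $w(K)=\mathbb E\sup_{x\in K}\langle Z,x\rangle$ for the Gaussian width. Constants $c,C$ may depend on fixed parameters such as $p$, but never on $n$. Throughout,

$$b=n^{1/2-1/p},\qquad L=\lfloor b\rfloor,$$

so the right side of (1) equals $n(b/\delta)^p$. The following bounds are classical, and we recall their proof in Appendix A.

**Proposition 1 (The Two Rates).** *Let $p>2$, and let $\mathcal F$ be compact and satisfy (1). Then ERM has risk at most $Cn^{-1/p}$, and some estimator has risk at most $Cn^{-2/(p+2)}$.*

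**Computational Model:** A *polynomial-time* algorithm is randomized, halts in polynomial time on every input, and may use polynomial-size advice depending on $n$. As is customary, real arithmetic and Gaussian sampling have unit cost; see Ma and Wu (2015) for discretization. A test *distinguishes* two sequences of distributions if both of its error probabilities tend to zero.

**Assumption 1 (Planted Clique).** *Fix $\eta>0$ and a sequence $k_d\le d^{1/2-\eta}$. No polynomial-time test distinguishes $G(2d,1/2)$ from the same graph with a clique planted on $2k_d$ uniformly random vertices.*

**Assumption 2 (Tensor PCA).** *Fix an even $r\ge4$, $\eta>0$ and a sequence $\lambda_d\le d^{r/4-\eta}$. Let $Z\in(\mathbb R^d)^{\otimes r}$ have independent $N(0,1)$ entries, and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. No polynomial-time test distinguishes $Z$ from $\lambda_du^{\otimes r}+Z$.*

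See Barak et al. (2019), Hopkins et al. (2017) and Brennan and Bresler (2020) for evidence supporting these assumptions.

### 3.1 Comparison of ERM and Efficient Estimators

**Theorem 1 (The Polynomial-Time Exponent is $1/p$).** *Fix $p>2$. Let $r=2$ if $p\le4$, and otherwise let $r$ be the smallest even integer with $r\ge p$. For all large $n$ of the form $d^r$, there is a symmetric compact convex class $\mathcal F_n\subseteq[-1,1]^n$ such that:*

**(i)** *$\mathcal F_n$ satisfies (1), so both bounds of Proposition 1 apply.*

**(ii)** *ERM over $\mathcal F_n$ is a semidefinite program of polynomial size. It can be solved to accuracy $\zeta$ in time $\mathrm{poly}(n,\log(1/\zeta))$.*

**(iii)** *Suppose Assumption 1 holds if $p\le4$, and Assumption 2 holds if $p>4$. Then for every $\eta>0$ and every polynomial-time estimator $\hat\theta$,*

$$R(\hat\theta,\mathcal F_n)\ge n^{-1/p-\eta}\quad\text{for infinitely many }n.$$

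Parts (i) and (ii) are unconditional.

**Remark 1 (No Efficient Debiasing).** By (ii), any efficient procedure that refits ERM polynomially many times is covered by (iii). Examples are twicing, the iterated bootstrap, and self-distillation with arbitrary real mixing weights. Estimators that never call ERM are covered as well.

**Corollary 1 (Random Design).** *Let $X_1,\dots,X_n$ be independent and uniform on $[n]$. Let $Y_i=f^*(X_i)+Z_i$ with $f^*\in\mathcal F_n$, and measure risk by the squared population $L_2$ error. Then ERM has risk at most $Cn^{-1/p}\sqrt{\log n}$, some estimator has risk at most $Cn^{-2/(p+2)}$, and Theorem 1(iii) continues to hold.*

Theorem 1 and Corollary 1 are proved in Appendices F and G. The **main steps** are as follows.

**Step 1 (Details in Appendix B).** Each assumption supplies a random vector, which we call a *spike*, that has norm nearly $n^{1/4}$ and cannot be detected efficiently. One spike forces a risk of only about $n^{-1/2}$, which is below both rates of Proposition 1.

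**Step 2 (Details in Appendix C).** We add $L$ independent spikes. The sum has squared norm nearly $L\sqrt n\approx n^{1-1/p}$. An accurate estimate of the sum yields a direction that has correlation of order $L^{-1/2}$ with a typical summand. A linear test in that direction detects the summand, because $L^{-1/2}n^{1/4}$ is polynomially large.

**Step 3 (Details in Appendices D–F).** We enclose these sums in a tractable convex class. The difficulty is that a tractable relaxation contains many additional points, and (1) must hold for all of them at every scale.

### 3.2 Sums of Undetectable Spikes

Fix $\gamma\in(0,1/(4p))$ and put $\lambda=n^{1/4-2\gamma}$. The spike $v\in\mathbb R^n$ is defined as follows.

- **Sparse spike ($r=2$).** Let $k=\lfloor n^{1/4-\gamma}\rfloor$. Choose a uniform $2k$-subset of two disjoint copies of $[d]$, and let $S_1,S_2$ be its two parts. With independent uniform signs $s_i,s'_j$, set
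$$v_{ij}=n^{-\gamma}s_is'_j\,\mathbf 1\{i\in S_1,\ j\in S_2\}.$$
- **Tensor spike ($r>2$).** Set $v=\lambda u_1\otimes\dots\otimes u_r$, where the $u_i$ are independent and uniform on $\{\pm d^{-1/2}\}^d$.

**Lemma 1 (One Spike).** *In both cases, $\|v\|\le\lambda$, $\|v\|_\infty\le n^{-\gamma}$, $\mathbb P(\|v\|\ge\lambda/2)\to1$ and $\mathbb E vv^\top\preceq(\lambda^2/n)I_n$. Under the corresponding assumption, no polynomial-time test distinguishes $Z$ from $\sqrt2\,v+Z$.*

**Lemma 2 (Many Spikes).** *Let $U_1,\dots,U_L$ be any orthogonal $n\times n$ matrices. Let $v_1,\dots,v_L$ be independent spikes, and put $\theta=\sum_lU_lv_l$.*

**(a)** *With probability tending to one, $\|\theta\|^2\le2L\lambda^2$ and $\|\theta\|_\infty\le1$.*

**(b)** *Under the corresponding assumption, no polynomial-time estimator satisfies*

$$\frac{\|\hat\theta(\theta+Z)-\theta\|^2}{L\lambda^2}\to0\quad\text{in probability}.$$

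## 4 Sparse Matrices

**Setting:** Let $n=d^2$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. Define

$$\mathcal S=\{P\in\mathbb R^{2d\times2d}:\ P\succeq0,\ \operatorname{tr}P\le2,\ \|P\|_1\le4\sqrt d\}.$$

Let $K_{\rm sp}$ be the set of upper right $d\times d$ blocks of members of $\mathcal S$. It is symmetric, compact and convex.

Every such block has nuclear norm at most $\operatorname{tr}P/2\le1$. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$. Hence

$$K_{\rm sp}\subseteq B,\qquad w(K_{\rm sp})\le2n^{1/4}.\tag{2}$$

Suppose $u,u'$ are unit vectors with at most $\sqrt d$ nonzero entries each. Then $z=(u,u')$ satisfies $zz^\top\in\mathcal S$, so $uu'^\top\in K_{\rm sp}$. In particular, the sparse spike lies in $\lambda K_{\rm sp}$ for large $n$.

**Lemma 3 (Entropy of the Sparse PCA Relaxation).** *For $n^{-1/4}\le\varepsilon\le1$,*

$$\log N(K_{\rm sp},\varepsilon)\le Cn^{1/4}\varepsilon^{-3}\log n.$$

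The proof is in Appendix D.

**The Class for $2<p\le3$:** We take

$$\mathcal F_n=\frac{K}{\log n}\cap[-1,1]^n,\qquad K=b\,n^{1/4}K_{\rm sp}.\tag{3}$$

**Remark 2 (An Explicit Example).** The class (3) involves no random choices, and its reduction uses no advice. For estimators without advice, it therefore suffices to assume planted clique hardness for tests without advice.

## 5 Sums of Rotated Bodies

For $p>3$, Lemma 3 no longer gives (1) for the class (3). At radius $\sqrt L\,n^{1/4}$, condition (1) allows entropy about $\sqrt n$, while the lemma gives about $L^{3/2}n^{1/4}$. Giving each spike its own rotation reduces this to about $Ln^{1/4}$, which suffices for $p\le4$. For larger $p$, we also need a body with smaller entropy at constant scale.

**Tensor-Train Body:** Let $n=d^r$ with $r$ even. For $T\in(\mathbb R^d)^{\otimes r}$, let $T^{\langle j\rangle}$ be the $d^j\times d^{r-j}$ matrix obtained by grouping the first $j$ indices. With $\|\cdot\|_*$ the nuclear norm, define

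$$K_{\rm tt}=\{T:\ \|T^{\langle j\rangle}\|_*\le1\ \text{ for }j=1,\dots,r-1\}.$$

This body is symmetric, compact and convex, and the tensor spike lies in $\lambda K_{\rm tt}$. The constraint at $j=r/2$ shows that (2) also holds for $K_{\rm tt}$.

**Lemma 4 (Entropy of the Tensor-Train Body).** *For $n^{-1/4}\le\varepsilon\le1$,*

$$\log N(K_{\rm tt},\varepsilon)\le Cn^{1/r}\varepsilon^{-4}\log n.$$

**Lemma 5 (Rotations).** *Let $K_0\subset\mathbb R^n$ be symmetric, compact and convex with $w(K_0)\le2n^{1/4}$. Let $U_1,\dots,U_L$ be independent Haar orthogonal matrices. With probability at least $0.9$, for all $\varepsilon\ge\sqrt L\,n^{-1/4}$,*

$$\log N\Big(\sum_{l=1}^LU_lK_0,\ 240\sqrt L\,\varepsilon\Big)\le L\log N(K_0,\varepsilon).\tag{4}$$

Both lemmas are proved in Appendix E.

**The Class for $p>3$:** Let $K_0=K_{\rm sp}$ if $p\le4$ and $K_0=K_{\rm tt}$ otherwise. Fix rotations satisfying (4), put $D=\sqrt L\,n^{1/4}$, and take

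$$\mathcal F_n=\frac{K}{\log n}\cap[-1,1]^n,\qquad K=\Big(n^{1/4}\sum_{l=1}^LU_lK_0\Big)\cap DB.\tag{5}$$

**Remark 3 (The Rotations Are Public).** Randomness is needed only for the entropy bound. Lemma 2 holds for every choice of rotations, so the hardness does not come from anything concealed in the description of the class.

## 6 Conclusion

Under standard hardness assumptions, convexity, entropy $\varepsilon^{-p}$ and an efficient ERM together guarantee the polynomial-time exponent $1/p$ and no more. In this sense ERM is computationally optimal throughout the non-Donsker regime.

Our results have some limitations. The lower bound leaves room for subpolynomial improvements. For $p>3$ the rotations are not explicit, and for $p>4$ we do not know whether planted clique alone suffices. Finally, our entropy condition refers to the design distribution. We do not address classes whose entropy is bounded uniformly over all distributions.

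# Appendix

**Contents**

- **Appendix A:** Proof of Proposition 1
- **Appendix B:** Proof of Lemma 1
- **Appendix C:** Proof of Lemma 2
- **Appendix D:** Proof of Lemma 3
- **Appendix E:** Proofs of Lemmas 4 and 5
- **Appendix F:** Proof of Theorem 1
- **Appendix G:** Proof of Corollary 1

## A Proof of Proposition 1

ERM satisfies $\|\hat\theta-\theta\|^2\le2\langle Z,\hat\theta-\theta\rangle$, so its risk is at most $2w(\mathcal F)/n$. Dudley's bound, truncated at radius $b$, gives

$$w(\mathcal F)\le Cb\sqrt n+C\int_b^\infty\sqrt n\,(b/\delta)^{p/2}\,d\delta\le Cn^{1-1/p}.\tag{6}$$

Least squares over the centers of a minimal $\delta$-cover has expected squared error at most $C(\delta^2+\log N(\mathcal F,\delta)+1)$. Taking $\delta^2=n^{p/(p+2)}$ gives the second claim. ∎

## B Proof of Lemma 1

**Norms and covariance.** The sparse spike has norm $n^{-\gamma}\sqrt{|S_1||S_2|}\le n^{-\gamma}k\le\lambda$. The size $|S_1|$ is hypergeometric with mean $k\to\infty$ and variance at most $k$, so $\|v\|/\lambda\to1$ in probability. The tensor spike has norm $\lambda$, and its entries have magnitude $\lambda/\sqrt n\le n^{-\gamma}$.

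In both cases, distinct entries carry distinct products of independent signs, so they are uncorrelated. By symmetry they have equal second moments, which sum to at most $\lambda^2$. This gives the covariance bound.

**Hardness of the tensor spike.** Take an instance of Assumption 2 with $\lambda_d=\sqrt2\lambda$. Multiply each mode by an independent diagonal matrix of uniform signs. The noise distribution is unchanged, and the signal becomes $\sqrt2\,v$.

**Hardness of the sparse spike.** Put $\mu=\sqrt2n^{-\gamma}$, and let $\varphi_\mu$ be the density of $N(\mu,1)$. Let $g_1$ be $\varphi_\mu$ conditioned on the set $\{\varphi_\mu\le\frac32\varphi_0\}$. The excluded mass is at most $e^{-c/\mu^2}$, so $g_1\le2\varphi_0$ for large $n$. Thus $g_0=2\varphi_0-g_1$ is also a density. Both can be sampled by rejection from $\varphi_0$, with negligible failure probability after $n$ trials.

Take the $d\times d$ block of the adjacency matrix between the two halves of the graph. Independently replace each edge by a draw from $g_1$ and each non-edge by a draw from $g_0$. A fair bit becomes exactly $N(0,1)$.

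Under the null, the result is therefore $Z$. Under the alternative, it is within total variation $ne^{-c/\mu^2}=o(1)$ of $\mu\mathbf 1_{S_1}\mathbf 1_{S_2}^\top+Z$. Multiplying rows and columns by uniform signs turns this signal into $\sqrt2\,v$. Since $k\le d^{1/2-2\gamma}$, Assumption 1 applies. ∎

## C Proof of Lemma 2

Let $a_l=U_lv_l$, and let $\Gamma$ be the Gram matrix of $a_1,\dots,a_L$. Its diagonal entries are at most $\lambda^2$. By independence and Lemma 1, $\mathbb E\langle a_l,a_{l'}\rangle^2\le\lambda^4/n$ for $l\ne l'$. The off-diagonal part of $\Gamma$ thus has expected squared Frobenius norm at most $L^2\lambda^4/n=o(\lambda^4)$. Hence

$$\mathbb P(\|\Gamma\|_{\rm op}\le2\lambda^2)\to1.\tag{7}$$

**Part (a).** The Euclidean bound follows from (7), because $\|\theta\|^2=\mathbf 1^\top\Gamma\mathbf 1$.

Next, fix a coordinate $i$ and condition on the supports of the spikes. Then $\theta_i$ is a polynomial of degree $r$ in independent signs, with second moment

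$$V=\sum_lV_l,\qquad V_l=\sum_x(U_l)_{ix}^2\,v_l(x)^2.$$

The $V_l$ are independent and lie in $[0,n^{-2\gamma}]$. Also, $\mathbb EV\le L\lambda^2/n\le n^{-2\gamma}$. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(n^{2\gamma}V)\le e^2$. Therefore $\mathbb EV^q\le e^2q!\,n^{-2\gamma q}$ for every integer $q\ge1$.

Hypercontractivity (O'Donnell, 2014, Theorem 9.21) states that $\mathbb Eh^{2q}\le(2q-1)^{rq}(\mathbb Eh^2)^q$ for every polynomial $h$ of degree at most $r$ in independent uniform signs. With $q=\lceil1/\gamma\rceil$, we obtain $\mathbb P(|\theta_i|>1)\le Cn^{-2}$. A union bound over $i$ proves (a).

**Part (b).** Suppose such an estimator exists. Given $W$, distributed as either $Z$ or $\sqrt2\,v+Z$, run the following test.

1. Draw $Z'\sim N(0,I_n)$ and set $W_\pm=(W\pm Z')/\sqrt2$.
2. Draw $J$ uniformly from $[L]$, and draw independent spikes $v_l$ for $l\ne J$.
3. Form $Y=U_JW_++\sum_{l\ne J}a_l$ and $\Delta=\hat\theta(Y)-\sum_{l\ne J}a_l$.
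4. Declare the alternative if $\Delta\ne0$ and
$$T:=\frac{\langle U_JW_-,\Delta\rangle}{\|\Delta\|}>t:=\frac{\lambda}{32\sqrt L}.$$

Note that $t\to\infty$, since $\lambda^2/L\ge n^{1/p-4\gamma}$.

Under the null, $W_-$ is standard Gaussian and independent of $(J,\Delta)$. The error probability is thus at most $\mathbb P(N(0,1)>t)\to0$.

Under the alternative, $W_\pm=v+Z_\pm$, where $Z_+$ and $Z_-$ are independent standard Gaussians. Set $v_J=v$. Then $Y=\theta+U_JZ_+$. The conditional law of $(a_1,\dots,a_L,Y)$ given $J$ does not depend on $J$. So, writing $e=\hat\theta(Y)-\theta$, the index $J$ is independent of $(a_1,\dots,a_L,e)$. On the event in (7),

$$\mathbb E\big[\langle e,a_J\rangle^2\,\big|\,a_1,\dots,a_L,e\big]=\frac1L\sum_l\langle e,a_l\rangle^2\le\frac{2\lambda^2\|e\|^2}{L}.$$

By hypothesis, the right side divided by $\lambda^4$ tends to zero in probability. The conditional Markov inequality then gives $\langle e,a_J\rangle/\lambda^2\to0$ in probability.

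We have $\Delta=a_J+e$. Hence, with probability tending to one,

$$\langle a_J,\Delta\rangle\ge\lambda^2/8\qquad\text{and}\qquad\|\Delta\|\le2\lambda\sqrt L.$$

On this event, $T\ge2t+\langle U_JZ_-,\Delta\rangle/\|\Delta\|$. The last term is conditionally standard Gaussian, so $\mathbb P(T>t)\to1$. The test contradicts Lemma 1. ∎

## D Proof of Lemma 3

Taking a block is a Euclidean contraction, so it suffices to cover $\mathcal S$. For a symmetric matrix $A$, define $\|A\|_{\mathcal S}=\sup_{P\in\mathcal S}|\langle A,P\rangle|$. Put

$$h(\varepsilon)=\varepsilon^{-4}+\sqrt d\,\varepsilon^{-3}\log d.$$

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). For any norm $\psi$, it states that the Euclidean unit ball is covered by at most $\exp(C\,\mathbb E\psi(G)^2/\varepsilon^2)$ balls of $\psi$-radius $\varepsilon$, where $G$ is standard Gaussian.

**Step 1.** *For $\varepsilon\le1$, the symmetric $2d\times2d$ matrices with $\|A\|\le1$ can be partitioned into at most $e^{Ch(\varepsilon)}$ cells of $\|\cdot\|_{\mathcal S}$-diameter at most $10\varepsilon$.*

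Round the eigenvalues of $A$ toward zero to integer multiples of $\varepsilon$, and call the result $\tilde A$. The trace constraint gives $\|A-\tilde A\|_{\mathcal S}\le2\varepsilon$. At most $\rho=\lfloor\varepsilon^{-2}\rfloor$ eigenvalues remain nonzero.

Write $\tilde A=V\Sigma V^\top$, where $\Sigma$ is a $\rho\times\rho$ diagonal matrix and the nonzero columns of $V$ are orthonormal. There are at most $(3/\varepsilon)^\rho$ choices of $\Sigma$. The matrix $H=V\Sigma$ satisfies $\|H\|\le1$.

On $\mathbb R^{2d\times\rho}$, define the norm $\psi(H)=\sup_{P\in\mathcal S}\|P^{1/2}H\|$. Then

$$\mathbb E\psi(G)^2=\mathbb E\sup_{P\in\mathcal S}\langle P,GG^\top\rangle\le2\rho+4\sqrt d\;\mathbb E\max_{i,j}\big|(GG^\top-\rho I)_{ij}\big|\le2\rho+C\sqrt{d\rho}\,\log d.$$

The last step uses Bernstein's inequality and a union bound, since each entry is a sum of $\rho$ independent centered subexponential variables. By dual Sudakov, the possible matrices $H$ split into at most $e^{Ch(\varepsilon)}$ sets of $\psi$-diameter at most $2\varepsilon$. Assign $A$ to a cell according to $\Sigma$ and the set containing $H$. Since $\rho\log(3/\varepsilon)\le3\varepsilon^{-3}$, the number of cells is as claimed.

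Two matrices $A,A'$ in one cell share $\Sigma$, and so

$$\tilde A-\tilde A'=(H-H')V^\top+V'(H-H')^\top.$$

For $P\in\mathcal S$ we have $\|P^{1/2}V\|^2\le\operatorname{tr}P\le2$, and likewise for $V'$. By Cauchy–Schwarz,

$$|\langle\tilde A-\tilde A',P\rangle|\le2\sqrt2\,\psi(H-H')\le4\sqrt2\,\varepsilon.$$

Adding the two rounding errors gives $\|A-A'\|_{\mathcal S}\le10\varepsilon$.

**Step 2.** We convert this partition into a Euclidean cover by the halving argument of Tomczak-Jaegermann (1987). Let $\mathcal T\subseteq\mathcal S$ have Euclidean diameter at most $\delta\le4$, and fix $P_0\in\mathcal T$. Apply Step 1, with parameter $\delta/80$, to the matrices $A_P=(P-P_0)/\delta$. If $P,P'\in\mathcal T$ fall in the same cell, then

$$\|P-P'\|^2=\delta\langle A_P-A_{P'},P-P'\rangle\le2\delta\|A_P-A_{P'}\|_{\mathcal S}\le\delta^2/4.$$

So $\mathcal T$ splits into at most $e^{Ch(\delta/80)}$ sets of diameter at most $\delta/2$.

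Start from $\mathcal S$, whose diameter is at most $4$, and repeat until the diameter is at most $\varepsilon$. The logarithms of the counts grow geometrically, so $\log N(\mathcal S,\varepsilon)\le Ch(\varepsilon)$. Finally, $\varepsilon^{-4}\le\sqrt d\,\varepsilon^{-3}$ when $\varepsilon\ge d^{-1/2}=n^{-1/4}$. ∎

## E Proofs of Lemmas 4 and 5

### E.1 Proof of Lemma 4

A matrix of nuclear norm at most one has singular values satisfying $\sum_{i>\rho}\sigma_i^2\le\sigma_{\rho+1}\le1/\rho$. So every unfolding of $T\in K_{\rm tt}$ is within $\rho^{-1/2}$ of a matrix of rank at most $\rho$.

We use the TT-SVD theorem (Oseledets, 2011, Theorem 2.2). It states that if each $T^{\langle j\rangle}$ is within $\varepsilon_j$ of rank $\rho$, then $T$ is within $(\sum_j\varepsilon_j^2)^{1/2}$ of a tensor

$$T'(i_1,\dots,i_r)=M_1(i_1)M_2(i_2)\cdots M_r(i_r).$$

Here $M_1(i)$ is $1\times\rho$, $M_r(i)$ is $\rho\times1$, and the other factors are $\rho\times\rho$, after padding with zeros.

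Take $\rho=\lceil4r/\varepsilon^2\rceil$. Then $\|T-T'\|\le\varepsilon/2$ and $\|T'\|\le2$. Successive QR factorizations make the first $r-1$ cores left-orthogonal and give the last core norm $\|T'\|$. All core entries then lie in $[-2,2]$.

There are at most $rd\rho^2$ core entries. The tensor is multilinear in the cores and $\rho\le C\sqrt n$, so the map from these bounded entries to $T'$ is $n^C$-Lipschitz. Rounding the entries to a grid of sufficiently small inverse-polynomial mesh moves $T'$ by at most $\varepsilon/2$. The logarithm of the number of grid points is at most $Cd\rho^2\log n\le Cn^{1/r}\varepsilon^{-4}\log n$. ∎

### E.2 Proof of Lemma 5

Put $\varepsilon_0=\sqrt L\,n^{-1/4}$ and $Q=2K_0\cap2\varepsilon_0B$. For $n\times n$ matrices $A_l$, define the convex function

$$\Phi(A_1,\dots,A_L)=\sup_{x_1,\dots,x_L\in Q}\Big\|\sum_lA_lx_l\Big\|.$$

For a standard Gaussian matrix $G$ with $n$ rows and a bounded set $\mathcal T$, the Gaussian Chevet inequality states that

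$$\mathbb E\sup_{x\in\mathcal T}\|Gx\|\le\sqrt n\,\sup_{x\in\mathcal T}\|x\|+w(\mathcal T).$$

Apply it to $\mathcal T=Q^L$. For independent standard Gaussian matrices $G_l$, it gives

$$\mathbb E\Phi(G_1,\dots,G_L)\le2\varepsilon_0\sqrt{nL}+4Ln^{1/4}=6Ln^{1/4}.$$

We pass to Haar matrices as in Marcus and Pisier (1981). In the polar decomposition $G_l=U_l|G_l|$, the matrix $U_l$ is Haar and independent of $|G_l|$. Moreover, $\mathbb E|G_l|=\kappa I$ with $\kappa=\mathbb E\|G_l\|_*/n$. The Gaussian Poincaré and Cauchy–Schwarz inequalities give

$$n^2-1\le(\mathbb E\|G_l\|)^2\le\mathbb E\|G_l\|_*\cdot\mathbb E\|G_l\|_{\rm op}\le2\kappa n^{3/2},$$

so $\kappa\ge\sqrt n/4$ for $n\ge2$. By Jensen's inequality, conditionally on the $U_l$,

$$\mathbb E\Phi(U_1,\dots,U_L)\le6Ln^{1/4}/\kappa\le24\sqrt L\,\varepsilon_0.$$

Thus $\Phi(U_1,\dots,U_L)\le240\sqrt L\,\varepsilon_0$ with probability at least $0.9$.

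Work on this event, and let $\varepsilon\ge\varepsilon_0$. Partition $K_0$ into at most $N(K_0,\varepsilon)$ cells of diameter at most $2\varepsilon$. If $x_l$ and $x'_l$ share a cell for every $l$, then $(\varepsilon_0/\varepsilon)(x_l-x'_l)\in Q$ by symmetry and convexity. Therefore

$$\Big\|\sum_lU_l(x_l-x'_l)\Big\|\le240\sqrt L\,\varepsilon.$$

Choosing one center for each $L$-tuple of cells proves (4). ∎

## F Proof of Theorem 1

**Part (i).** We first show that the body $K$ in (3) or (5) satisfies

$$\log N(K,\delta)\le C(\log n)\,n(b/\delta)^p\tag{8}$$

for $\delta\ge240b$.

*Case 1: $p\le3$.* Put $\varepsilon=\delta/(bn^{1/4})\ge n^{-1/4}$. If $\varepsilon>1$, one ball suffices. Otherwise, Lemma 3 gives $\log N(K,\delta)\le C(\log n)\,n(b/\delta)^3$. This implies (8), because $b/\delta\le1$.

*Case 2: $p>3$.* If $\delta\ge D$, one ball suffices. Otherwise, put $\varepsilon=\delta/(240D)$. Then $\sqrt L\,n^{-1/4}=L/D\le\varepsilon\le1$. Lemma 3 for $3<p\le4$, and Lemma 4 for $4<p\le r$, both give

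$$\log N(K_0,\varepsilon)\le Cn^{1/p}\varepsilon^{-p}\log n.$$

By (4),

$$\log N(K,\delta)\le CLn^{1/p}(D/\delta)^p\log n.$$

Since $Ln^{1/p}\le\sqrt n$ and $D^p\le n^{(p-1)/2}$, this is at most $C(\sqrt n/\delta)^p\log n$, which is (8).

For $\delta<240b$, cover each ball of radius $240b$ by at most $(720b/\delta)^n$ balls of radius $\delta$. This adds $n\log(720b/\delta)\le Cn(b/\delta)^p$ to the entropy. Hence (8) holds for all $\delta>0$.

Dividing $K$ by $\log n$ divides the bound (8) by $(\log n)^p$. This absorbs the factor $C\log n$ for large $n$. Intersecting with the cube cannot increase covering numbers, so (1) follows.

**Part (ii).** The bodies $K_{\rm sp}$ and $K_{\rm tt}$ have semidefinite representations of polynomial size. So do their linear images, sums of $L\le\sqrt n$ such images, and intersections with a ball and a cube.

To solve the program, use one variable in $\mathcal S$ or $K_{\rm tt}$ for each summand. The feasible region lies in a ball of polynomial radius. It contains a ball of inverse-polynomial radius around the point whose variables all equal $I/(2d)$ in the matrix case, or $0$ in the tensor case. Separation requires only linear algebra, so the ellipsoid method gives the stated running time.

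**Part (iii).** Suppose a polynomial-time estimator has risk less than $n^{-1/p-\eta}$ for all large $n=d^r$. Choose $\gamma>0$ with $4\gamma<\min\{\eta,1/p\}$. Draw $\theta$ as in Lemma 2, using $U_l=I$ if $p\le3$ and the rotations in (5) otherwise.

For large $n$, we have $\sqrt2\lambda\le n^{1/4}/\log n$. We check that $\theta$ lies in the class.

- If $p\le3$, then $\theta\in L\lambda K_{\rm sp}\subseteq K/\log n$.
- If $p>3$, then $\theta\in\lambda\sum_lU_lK_0$. By Lemma 2(a), $\|\theta\|\le\sqrt{2L}\,\lambda\le D/\log n$ with probability tending to one. On that event, $\theta\in K/\log n$.

Lemma 2(a) also gives $\|\theta\|_\infty\le1$ with probability tending to one. Thus $\mathbb P(\theta\in\mathcal F_n)\to1$ in both cases.

The assumed risk bound gives

$$\mathbb E\big[\|\hat\theta-\theta\|^2\,\mathbf 1\{\theta\in\mathcal F_n\}\big]\le n^{1-1/p-\eta},\qquad\text{while}\qquad L\lambda^2\ge\tfrac12n^{1-1/p-4\gamma}.$$

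By Markov's inequality, $\|\hat\theta-\theta\|^2/(L\lambda^2)\to0$ in probability. This contradicts Lemma 2(b). ∎

## G Proof of Corollary 1

Let $N_x$ be the number of sample points equal to $x$. For every integer $t\ge1$,

$$\mathbb P\big(\max_xN_x\ge t\big)\le n\binom ntn^{-t}\le n/t!.\tag{9}$$

**Upper bounds.** The class is symmetric and bounded by one. The basic inequality, symmetrization and contraction bound the risk of ERM by

$$\frac Cn\,\mathbb E\sup_{f\in\mathcal F_n}\sum_iZ_if(X_i).$$

Given the design, this process has the law of $\sum_x\sqrt{N_x}\,g_xf(x)$, with independent standard Gaussians $g_x$. By the contraction principle, (6) and (9), the risk is at most

$$\frac Cn\,w(\mathcal F_n)\,\mathbb E\sqrt{\max_xN_x}\le Cn^{-1/p}\sqrt{\log n}.$$

The population norm is $\|\cdot\|/\sqrt n$, so (1) gives an $\varepsilon$-cover in that norm of log-size at most $\varepsilon^{-p}$. Clip its members to $[-1,1]$. The standard bound for least squares over a finite bounded class gives risk $C(\varepsilon^2+\varepsilon^{-p}/n)$. Take $\varepsilon=n^{-1/(p+2)}$.

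**Lower bound.** Suppose a polynomial-time learner has risk less than $n^{-1/p-\eta}$ for all large $n$. Choose $\gamma$ and draw $\theta$ as in Appendix F, and put $t=\lceil\log n\rceil$.

Given $\theta+Z$, append $t-1$ independent standard Gaussian vectors. Mix these $t$ vectors by an orthogonal matrix whose first column is $t^{-1/2}\mathbf 1$. Conditionally on $\theta$, this produces $t$ independent draws from $N(\theta/\sqrt t,I_n)$.

Now draw the design. Label the $j$-th occurrence of $x$ by coordinate $x$ of the $j$-th draw. By (9), there are enough draws with probability tending to one. Outside the failure event, the result coincides with a regression sample whose target is $\theta/\sqrt t$. This target lies in $\mathcal F_n$ whenever $\theta$ does.

Run the learner to obtain $\hat f$, and output $\sqrt t\,\hat f$. Since $t\,n^{1-1/p-\eta}=o(L\lambda^2)$, we get $\|\sqrt t\,\hat f-\theta\|^2/(L\lambda^2)\to0$ in probability. This contradicts Lemma 2(b). ∎
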